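# Degeneracy is undecidable for non-uniform hypergraphs with edge sizes $2\le q\ll r$

Claude

*Autonomous unpublished manuscript*

**Abstract** A hypergraph whose set of edge sizes is $T$ has Turán density at least $|T|-1$, and it is called degenerate if equality holds. In 1964, Erdős characterized the degenerate uniform hypergraphs. Johnston and Lu asked for a characterization in the non-uniform case, and Bai and Lu conjectured that degeneracy is equivalent to having a homomorphism to one hypergraph depending only on $T$. We prove that there is an absolute constant $C$ such that, if $T$ contains integers $q\ge2$ and $r\ge Cq$, then no algorithm decides degeneracy. For these $T$, the Turán density of a single hypergraph can exceed $|T|-1$ by less than any computable positive function of its order. We also show that the conjecture of Bai and Lu already fails for $T=\{2,7\}$. The proofs use a non-homogeneous polynomial optimization problem over linear triple systems, which we connect to finite quotients of groups by means of the Motzkin–Straus theorem.

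**Keywords** Non-uniform hypergraph · Turán density · Polynomial optimization · Undecidability

## 1 Introduction and main results

All hypergraphs in this paper are finite and have non-empty edges. We write $v(H)$ for the number of vertices of $H$, $T(H)$ for its set of edge sizes, and $H^r$ for the $r$-graph formed by its edges of size $r$. If $T(H)=T$, then $H$ is a *$T$-hypergraph*. A *homomorphism* from $F$ to $H$ is a map $V(F)\to V(H)$ that sends every edge bijectively onto an edge. We write $F\to H$ if there is one. The *shadow* of a hypergraph is the graph in which two vertices are adjacent when some edge contains both. The hypergraph is *connected* if its shadow is. A 3-graph is *linear* if any two edges share at most one vertex. It is *$\mathcal F$-free* if it contains no member of $\mathcal F$ as a subgraph, induced or not.

**Definition 1.1** Let $S$ be the set of probability vectors on $V(H)$, and put $x^e=\prod_{v\in e}x_v$. The Lagrange function and the Lagrangian of $H$ are
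$$\lambda(H,\vec x)=\sum_{e\in E(H)}|e|!\,x^e,\qquad \lambda(H)=\max_{\vec x\in S}\lambda(H,\vec x).$$

For graphs, the Lagrangian is determined by the clique number.

**Theorem 1.1** (Motzkin and Straus (1965)) *If the largest clique of a graph $G$ has $t$ vertices, then $\lambda(G)=1-1/t$.*

Rota Bulò and Pelillo (2009) found a version for uniform hypergraphs by adding a power sum to an edge polynomial. Chang et al. (2014) studied non-homogeneous programs of this kind and used them to bound Turán densities of complete $\{1,r\}$-hypergraphs.

These densities were introduced by Johnston and Lu (2014). The Lubell function of an $n$-vertex hypergraph is $h_n(H)=\sum_r|E(H^r)|/\binom nr$. For a $T$-hypergraph $F$, let $\pi_n(F)$ be the maximum of $h_n(H)$ over all $F$-free $H$ with $T(H)\subseteq T$. By averaging, $\pi_n(F)$ is non-increasing for $n\ge\max T$. Its limit $\pi(F)$ is the *Turán density* of $F$. Omitting one edge size shows that $\pi(F)\ge|T|-1$, and $F$ is *degenerate* if equality holds.

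By a theorem of Erdős (1964), an $r$-graph is degenerate if and only if it has a homomorphism to a single edge. Every other $r$-graph has density at least $r!/r^r$. Johnston and Lu (2014) asked which non-uniform hypergraphs are degenerate, and they answered the question for $T=\{1,2\}$. Bai and Lu (2019) answered it for $T=\{1,3\}$ and proposed the following general answer.

**Conjecture 1.2** (Bai and Lu (2019)) *For every $T$ there is a $T$-hypergraph $H_T$ such that a $T$-hypergraph $F$ is degenerate if and only if $F\to H_T$.*

Partial results for $T=\{2,3\}$ are in Bai and Lu (2020). Our main result rules out every effective characterization when two edge sizes other than 1 are far apart.

**Theorem 1.3** *There is an absolute constant $C$ with the following property. Let $T$ be a fixed finite set of positive integers that contains integers $q\ge2$ and $r\ge Cq$. Then no algorithm decides whether a given $T$-hypergraph is degenerate.*

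Hatami and Norine (2011) proved that general linear inequalities between graph homomorphism densities are undecidable. Theorem 1.3 concerns one forbidden hypergraph and the smallest possible value of its density, a question that is easy to decide in the uniform case.

We do not compute $C$, but the method also disproves the conjecture for a small explicit $T$.

**Theorem 1.4** *Conjecture 1.2 is false for $T=\{2,7\}$. Moreover, there are non-degenerate $\{2,7\}$-hypergraphs with Turán density arbitrarily close to 1.*

Both theorems come from the following program for a linear 3-graph $\Gamma$:
$$\beta(\Gamma)=\max_{\vec x\in S}\frac{\lambda(\Gamma,\vec x)}{\sum_v x_v^2}.\tag{1}$$
Thus $\beta(\Gamma)$ is the least $b$ for which $b\sum_vx_v^2-\lambda(\Gamma,\vec x)$ is non-negative on $S$. The uniform weighting gives $\beta(\Gamma)\ge6|E(\Gamma)|/v(\Gamma)^2$. Recall that a group is *perfect* if it equals its commutator subgroup.

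**Theorem 1.5** *There are a constant $\varepsilon>0$ and an algorithm that turns a finite presentation of a perfect group $G$ into a finite family $\mathcal F$ of connected linear 3-graphs with the following properties.*

*(a) If $G$ has a non-trivial finite quotient, then for arbitrarily large $n$ there is an $\mathcal F$-free linear 3-graph with $n$ vertices and $n^2/7$ edges.*

*(b) Otherwise, every $\mathcal F$-free linear 3-graph $\Gamma$ has $\beta(\Gamma)\le 6/7-\varepsilon$.*

Bridson and Wilton (2015) proved that no algorithm decides whether a finitely presented group has a non-trivial finite quotient. This remains true for perfect groups. Indeed, the abelianization is computable, and a finitely generated group with non-trivial abelianization has such a quotient. We obtain Theorem 1.3 by encoding $\mathcal F$ in a single non-uniform hypergraph.

**Corollary 1.6** *Let $T$ contain integers $q\ge2$ and $r\ge Cq$.*

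*(a) Conjecture 1.2 is false for $T$.*

*(b) For every computable function $f$ from the positive integers to themselves, some $T$-hypergraph $F$ satisfies*
$$0<\pi(F)-(|T|-1)<1/f(v(F)).$$

## 2 Proofs of the main results

We first record two standard facts; compare Johnston and Lu (2014) and Peng et al. (2013). Write $(m)_r=m(m-1)\cdots(m-r+1)$.

**Lemma 2.1** *Every $T$-hypergraph $F$ satisfies $\pi(F)=\sup\{\lambda(H):T(H)\subseteq T,\ F\not\to H\}$.*

*Proof* If $F\not\to H$, then the blow-ups of $H$ with class proportions $\vec x$ are $F$-free, and their Lubell values tend to $\lambda(H,\vec x)$.

Conversely, fix $\delta>0$ and $m\ge r=\max T$. Take a large $F$-free hypergraph $H_n$ attaining $\pi_n(F)$. By averaging, there is a hypergraph $H$ on $\{1,\dots,m\}$ with $h_m(H)\ge\pi(F)-\delta$ that is induced by $\Omega(n^m)$ ordered $m$-tuples of $H_n$. Erdős (1964) proved that large $m$-graphs of positive density contain complete $m$-partite subgraphs with classes of any prescribed size. Applied after a random partition into $m$ parts, this gives a blow-up of $H$ in $H_n$ with classes of size $v(F)$. Hence $F\not\to H$. Also $\lambda(H)\ge(\pi(F)-\delta)(m)_r/m^r$. ∎

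**Lemma 2.2** *Let all edges of $H$ have size at most $r$, and let $m\ge r$. If every subhypergraph on at most $m$ vertices has Lagrangian at most $c$, then $\lambda(H)\le c\,m^r/(m)_r$.*

*Proof* Let $\vec y$ be the empirical distribution of $m$ independent samples from $\vec x$. Then $\lambda(H,\vec y)\le c$, and $\mathbb E\,y^e=x^e(m)_{|e|}/m^{|e|}$ for every edge $e$. ∎

### 2.1 Proof of Theorem 1.5

The first lemma reduces the number of generators by the wreath product device of Neumann and Neumann (1959).

**Lemma 2.3** *From a finite presentation of a perfect group $G$ one can compute a finite presentation $K=\langle\sigma,\tau\mid\mathcal R\rangle$ and a finite set $\mathcal W$ of words with the following properties.*

*(a) If $G$ has a non-trivial finite quotient, then $K$ acts linearly on a finite non-zero $\mathbb F_2$-space in which no non-zero vector is fixed by all words of $\mathcal W$.*

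*(b) Otherwise, every word of $\mathcal W$ acts trivially in every action of $K$ on a finite set.*

*Proof* Let $g_1,\dots,g_d$ be the generators of $G$. Put $m=2^{d+1}$ and $K=G^m\rtimes\mathbb Z_m$, where the generator $\tau$ of $\mathbb Z_m$ shifts the coordinates. Let $\sigma\in G^m$ have entry $g_i$ in coordinate $2^i$ and the identity elsewhere. Let $\sigma_i$ be the shift of $\sigma$ that moves $g_i$ to coordinate 0.

The non-zero differences $2^i-2^j$ are distinct modulo $m$. Hence $[\sigma_i,\sigma_j]$ has entry $[g_i,g_j]$ in coordinate 0 and the identity elsewhere. The conjugates of these elements by words in the $\sigma_l$ generate $[G,G]=G$ in coordinate 0. So $\sigma$ and $\tau$ generate $K$.

Start with the natural finite presentation of $K$. By enumerating its consequences we can express its generators as words in $\sigma,\tau$, and Tietze transformations then give $\mathcal R$. Let $\mathcal W$ consist of the words for the generators of $G^m$. Part (b) follows at once.

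For (a), let $\bar G$ be a non-trivial finite quotient of $G$. The group $\bar G^m$ is perfect, so it is not a 2-group. It therefore acts non-trivially on some composition factor of the regular $\mathbb F_2$-module of $\bar G^m\rtimes\mathbb Z_m$. Its fixed space in that factor is a proper submodule, because $\bar G^m$ is normal. Hence the fixed space is zero. ∎

**Lemma 2.4** *There is an $\varepsilon>0$ such that the following holds. Let $\Gamma$ be a linear 3-graph with $K_8$-free shadow and $\beta(\Gamma)>6/7-\varepsilon$. Then $\Gamma$ has an induced subgraph on $n>0$ vertices whose shadow is 7-partite, with all parts of size between $0.136n$ and $0.144n$. In this shadow, each vertex has at most $0.007n$ non-neighbours outside its own part.*

*Proof* Rescale an optimal vector in (1) to a vector $\vec z$ with $\sum z_v=\sum z_v^2=\nu$. The AM–GM inequality, linearity and Theorem 1.1 give
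$$\Big(\frac67-\varepsilon\Big)\nu^2<6\sum_{e}z^e\le2\sum_{uv}(z_uz_v)^{3/2}\le\frac67\Big(\sum_vz_v^{3/2}\Big)^2,$$
where $uv$ runs over the edges of the shadow. Consequently
$$\sum_vz_v(1-\sqrt{z_v})^2=2\nu-2\sum_vz_v^{3/2}\le3\varepsilon\nu .$$

Let $U=\{v:|1-\sqrt{z_v}|\le\varepsilon^{1/4}\}$. The vertices outside $U$ have total weight at most $3\sqrt\varepsilon\,\nu$. The link of a vertex $v$ is a matching, so $\sum_{e\ni v}z^e\le z_v\nu/2$. It follows that $|U|=(1+o(1))\nu$ and that $\Gamma[U]$ has at least $(1/7-o(1))|U|^2$ edges, uniformly as $\varepsilon\to0$. Thus the shadow of $\Gamma[U]$ has degree sum at least $(6/7-\varepsilon')|U|^2$, where $\varepsilon'\to0$ with $\varepsilon$.

Put $\xi=1/2000$. Suppose that exactly $\theta|U|$ vertices have degree less than $(6/7-\xi)|U|$ in this shadow. Give them weight $1-\xi$, and give the others weight 1. Theorem 1.1 yields
$$\frac67-\varepsilon'-2\xi\theta\Big(\frac67-\xi\Big)\le\frac67(1-\xi\theta)^2,$$
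so $\theta\le\varepsilon'/\xi^2$. Delete these vertices. By linearity, each remaining vertex loses at most $2\theta|U|$ neighbours. If $\varepsilon$ is small, we obtain an induced subgraph on $n>0$ vertices whose shadow has minimum degree at least $(6/7-0.001)n$.

By Andrásfai et al. (1974), a $K_8$-free graph with minimum degree greater than $17n/20$ is 7-partite. Each part has at most $(1/7+0.001)n$ vertices, and hence at least $(1/7-0.006)n$. The difference of these two bounds gives the last assertion. ∎

We now define $\mathcal F$. Take the Fano plane on $\{0,\dots,6\}$ with lines
$$012,\quad034,\quad056,\quad135,\quad146,\quad236,\quad245.$$
Consider a linear 3-graph whose vertices are coloured by $0,\dots,6$. A *segment* is an ordered pair of distinct vertices of the same colour. There is a *step* between segments $(a,a')$ and $(b,b')$ if $abc$ and $a'b'c$ are edges for some vertex $c$.

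For segments $p,p'$ of colour 1, write $p\xrightarrow{\sigma}p'$, $p\xrightarrow{\tau}p'$ or $p\xrightarrow{\iota}p'$ if a sequence of steps leads from $p$ to $p'$ through the colours
$$(1,3,0,1),\qquad(1,5,0,1),\qquad(1,2,1),$$
respectively. The letters $\sigma^{-1},\tau^{-1}$ denote the converse relations. A word denotes the composition of its letters, read from left to right. We say that $p$ and $p'$ *clash* if they have steps to segments $(b,b')$ and $(b,b'')$ of colour 2, respectively, with $b'\ne b''$.

Let $\mathcal L$ consist of the relators in $\mathcal R$, the word $\iota\iota$, and the words $g^{-1}\iota g$ for $g\in\{\sigma^{\pm1},\tau^{\pm1}\}$. The colouring is *good* if the following conditions hold.

- (G1) The colours on each edge form a line.
- (G2) The 3-graph contains no Fano plane.
- (G3) If $w\in\mathcal L$ and $p\xrightarrow{w}p'$, then $p$ and $p'$ do not clash.
- (G4) No segment $p$ of colour 1 satisfies $p\xrightarrow{w\iota}p$ for all $w\in\mathcal W$.

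We can compute $L\ge7$ such that every violation of these conditions is witnessed by at most $L$ edges. Let $\mathcal F$ consist of the connected linear 3-graphs with at most $10^6L$ edges that have no good colouring.

*Proof of Theorem 1.5* (a) Let $W$ be the space from Lemma 2.3(a), or any direct power of it, with $K$ acting on the right. Fix $z\in W\setminus\{0\}$. Take one copy of $W$ for each colour, and write $a_i$ for a vertex of colour $i$. The edges of $\Gamma$ are the triples satisfying one of
$$a_0+a_3\sigma+a_4=0,\qquad a_0+a_5\tau+a_6=0,\qquad a_1+a_3+a_5=z,$$
together with the triples satisfying $a_i+a_j+a_l=0$ over each of the other four lines $ijl$. Then $\Gamma$ is linear, with $7|W|$ vertices and $7|W|^2$ edges, and (G1) holds.

A Fano plane in $\Gamma$ would have one vertex of each colour. Adding its equations over the four lines that avoid 0 would give $z=0$. This proves (G2).

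Give a segment $p=(a,a')$ the non-zero vector $\Delta(p)=a+a'$. If $p\xrightarrow{w}p'$, then $\Delta(p')=\Delta(p)w$, where $\iota$ acts as the identity. Clashing segments have different vectors, which proves (G3). The choice of $W$ gives (G4). So the colouring is good, and $\Gamma$ is $\mathcal F$-free.

(b) Suppose that $\Gamma$ is $\mathcal F$-free and $\beta(\Gamma)>6/7-\varepsilon$. A copy of $K_8$ in its shadow would give a connected subgraph with at most 28 edges and no good colouring. So Lemma 2.4 applies. Replace $\Gamma$ by the subgraph that it provides.

We claim that one of the $7!$ ways of assigning distinct colours to the parts is good. Otherwise, let $\Gamma_1$ be the union of one violation for each assignment. Choose greedily a 7-clique $Q$ in the shadow. For each vertex $v$ of $\Gamma_1$, choose greedily a 6-clique that is completely joined both to $v$ and to the vertex of $Q$ in the part of $v$. These choices are possible because $7\cdot0.007<0.136$.

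Add to $\Gamma_1$ the edges that realize all these adjacencies. The result is connected and has at most $82\cdot7!\,L+21\le10^6L$ edges, so it has a good colouring. The cliques force this colouring to agree on $\Gamma_1$ with one of the $7!$ assignments. This contradiction proves the claim.

Let $X_0,\dots,X_6$ be the colour classes. If $|X_1|=1$, then $n=7$ and $\Gamma$ is a Fano plane, contrary to (G2). Hence there are segments of colour 1.

Let $(a,a')$ be a segment of colour $i$, and let $ijl$ be a line. At least $0.122n$ vertices of $X_l$ are adjacent to both $a$ and $a'$. They give steps to segments $(b,b')$ of colour $j$, with pairwise distinct $b$ by linearity. These $b$ fill more than half of $X_j$. This has two consequences:

1. Every word can be followed from every segment of colour 1.
2. Any two segments of colour 1 either clash or are related by $\iota$.

We now recover an exact group action, in the spirit of the self-correction argument of Blum et al. (1993). The relation $\iota$ is reflexive and symmetric. It is transitive by consequence 2 and (G3) for $\iota\iota$. Let $\Omega$ be its finite set of classes. By both consequences and (G3) for $g^{-1}\iota g$, each $g\in\{\sigma^{\pm1},\tau^{\pm1}\}$ induces a well-defined map on $\Omega$. The maps induced by $g$ and $g^{-1}$ are mutually inverse. Likewise, (G3) shows that every relator induces the identity. Thus $K$ acts on $\Omega$.

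By Lemma 2.3(b), every word of $\mathcal W$ fixes every class. Therefore each segment of colour 1 violates (G4), a contradiction. ∎

### 2.2 Proofs of Theorem 1.3 and Corollary 1.6

Fix integers $2\le q<r$ with $r\ge4$. Put $k=r-3$, and fix positive integers $a_1,\dots,a_t$ with sum $k$. Define
$$\rho=\frac{k!}{k^k}\prod_{i=1}^t\frac{a_i^{a_i}}{a_i!},\qquad
\kappa=\rho\,\frac{\binom r3}{\binom q2}\,\frac{k^k}{(k+1)^{k+1}}.\tag{2}$$
Here $\rho$ is the maximum of $k!\prod_i z_i^{a_i}/a_i!$ over probability vectors $\vec z$. The last factor of $\kappa$ is the maximum of $y(1-y)^k$ on $[0,1]$.

Let $\Gamma$ be a linear 3-graph. A *$\Gamma$-map* of a hypergraph $A$ is a map $V(A)\to V(\Gamma)\sqcup\{1,\dots,t\}$ with two properties.

- Each $r$-edge has exactly $a_i$ vertices sent to $i$ for every $i$, and its other three vertices are sent onto an edge of $\Gamma$.
- No two vertices of a common edge, of any size, are sent to the same vertex of $\Gamma$.

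**Lemma 2.5** *If $6\kappa|E(\Gamma)|>v(\Gamma)^2$, then every degenerate $\{q,r\}$-hypergraph has a $\Gamma$-map.*

*Proof* Put $n=v(\Gamma)$ and $y=1/(k+1)$. Partition a large set into classes $V_v$ of proportion $y/n$ for $v\in V(\Gamma)$, and classes $V_i$ of proportion $(1-y)a_i/k$ for $1\le i\le t$. Take every $q$-set and $r$-set that is consistent with this partition being a $\Gamma$-map. The Lubell value is at least
$$1-\binom q2\frac{y^2}{n}+\binom r3\frac{6|E(\Gamma)|y^3}{n^3}\rho(1-y)^k-o(1)
=1+\binom q2\frac{y^2}{n}\Big(\frac{6\kappa|E(\Gamma)|}{n^2}-1\Big)-o(1).$$
Hence this hypergraph eventually contains any given degenerate one. ∎

The *product* of hypergraphs $A_1,\dots,A_m$ has vertex set $\prod_iV(A_i)$. A set is an edge if every projection sends it bijectively onto an edge. Bai and Lu (2019) used products to find necessary conditions for degeneracy. We need the following rigidity property.

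**Lemma 2.6** *Let $A_1,\dots,A_m$ be $\{2,r\}$-hypergraphs such that each $A_i^r$ is connected on the vertex set $V(A_i)$. If their product has a $\Gamma$-map, then so does some $A_i$.*

*Proof* Assume $m\ge2$, and let $\phi$ be the $\Gamma$-map. Let $P_i$ be the product of the factors other than $A_i$. In this proof, two vertices are adjacent if they lie in a common $r$-edge. The shadow of each $A_j^r$ is connected and contains a triangle, so any two of its vertices are joined by walks of every large length. Hence $P_i^r$ is connected.

Let $f$ be the indicator function of one of the sets $\phi^{-1}(V(\Gamma)),\phi^{-1}(1),\dots,\phi^{-1}(t)$. It is non-constant and has the same sum on every $r$-edge. Suppose that $u,u'$ are adjacent in $A_i$ and $h,h'$ are adjacent in $P_i$. Some $r$-edge contains $(u,h)$ and $(u',h')$, and it remains an edge when these are replaced by $(u',h)$ and $(u,h')$. Therefore
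$$f(u,h)-f(u',h)=f(u,h')-f(u',h').\tag{3}$$
By connectivity, (3) holds for all $u,u',h,h'$.

For some $i,u,u'$ the difference in (3) equals 1. Then $f(u,\cdot)$ is identically 1, and (3) shows that $f$ depends only on coordinate $i$. The $t+1$ sets are non-empty and disjoint, so the index $i$ is the same for all of them.

Now suppose that $\phi(u,\cdot)$ takes values in $V(\Gamma)$. Choose an $r$-edge of $A_i$ through $u$, and let $v,w$ be its other two vertices with this property. Given adjacent $h,h'$ in $P_i$, choose two further vertices $g,g'$ of an $r$-edge through them. Both $\phi(u,h)$ and $\phi(u,h')$ complete the pair $\phi(v,g),\phi(w,g')$ to an edge of $\Gamma$. They are equal by linearity.

So $\phi$ depends only on coordinate $i$. Every factor has edges of both sizes, so every edge of $A_i$ is the projection of an edge of the product. Thus $\phi$ induces a $\Gamma$-map of $A_i$. ∎

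For the next two lemmas, let $\delta\in(0,1)$ be rational and let $\mathcal F$ be a finite family of connected linear 3-graphs, each with at least one edge. Let $b$ be any upper bound for $\beta$ on $\mathcal F$-free linear 3-graphs. The algorithms below are not given $b$. For a probability vector $\vec x$, put
$$\Phi(\vec x)=\min\Big\{2\rho,\ \big((1+\delta)\kappa b+\delta\big)\binom q2\sum_vx_v^2\Big\}.$$

Let $B$ be an $r$-graph. A labelling $V(B)\to\{0,\dots,t\}$ is *valid* for a set $E$ of edges if two conditions hold. Each edge of $E$ has three vertices labelled 0 and $a_i$ vertices labelled $i$ for $1\le i\le t$. The triples labelled 0 in these edges form an $\mathcal F$-free linear 3-graph.

**Lemma 2.7** *One can compute $N$ from $\delta$ and $\mathcal F$ such that the following holds. If every set of at most $N$ edges of an $r$-graph $B$ has a valid labelling, then $\lambda(B,\vec x)\le\Phi(\vec x)$ for all $\vec x\in S$.*

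*Proof* Choose $m\ge r$ with $m^r/(m)_r\le1+\delta$. Choose $\ell\ge m^r$ such that every member of $\mathcal F$ has at most $\ell$ edges. Put
$$\eta=\frac{\delta}{r\cdot r!},\qquad n_1=2r\ell,\qquad N=2^{\,r+\lceil1/\eta\rceil}n_1,\qquad s=\sum_vx_v^2.$$
A validly labelled $r$-graph has Lagrangian at most $\max_y\binom r3y^3(1-y)^k\rho\le\rho$. Lemma 2.2 therefore gives $\lambda(B)\le2\rho$.

For the second bound, we first make the local labellings consistent. For $Y_0\subseteq Y\subseteq V(B)$, call $(Y,Y_0)$ *$n$-admissible* if every set of at most $n$ edges has a valid labelling whose zeros in $Y$ are exactly $Y_0$. A $2^jn$-admissible pair extends to an $n$-admissible pair when at most $j$ vertices are added to $Y$. Otherwise, the union of one obstruction for each possible extension would contradict admissibility.

Let $X=\{v:x_v\ge\eta\}$. Since $|X|\le1/\eta$, we can fix a $2^rn_1$-admissible pair $(X,X_0)$. For each edge $e$, choose an $n_1$-admissible extension to $X\cup e$, and let $c(e)$ be its triple of zeros in $e$.

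Any edge $e'$ that contains two vertices of $c(e)$ contains the third. This follows by labelling $\{e,e'\}$ in agreement with the extension chosen for $e$. Hence each pair of vertices lies in at most $r$ distinct triples $c(e)$. Applying $2x_ux_v\le x_u^2+x_v^2$ in the link of each vertex, we obtain
$$\sum_{c}x^c\le rs,\tag{4}$$
where $c$ runs over the distinct triples $c(e)$.

A vertex $z$ *has a twin* if $Y\cup\{z\}$ and $Y\cup\{z'\}$ are edges for some $(r-1)$-set $Y$ and some $z'\ne z$. By linearity, no labelling valid for these two edges gives $z$ the label 0. Let $Z$ consist of $X\setminus X_0$ and all vertices that have a twin. Call an edge $e$ *ordinary* if $e\setminus c(e)\subseteq Z$.

If $e$ is not ordinary, choose $z\in e\setminus(c(e)\cup Z)$. Then $z\notin X$, so $x_z<\eta$. Since $z$ has no twin, $e$ is determined by $c(e)$ and $e\setminus(c(e)\cup\{z\})$. By (4), such edges contribute at most $r!\,\eta rs=\delta s$ to $\lambda(B,\vec x)$.

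Let $\Gamma$ consist of the triples $c(e)$ and let $J$ consist of the $k$-sets $e\setminus c(e)$, both over the ordinary edges $e$. Take at most $\ell$ ordinary edges. For each of their vertices outside $c(e)$ that has a twin, add two edges witnessing this. The resulting set has at most $n_1$ edges, so it has a valid labelling that agrees with $(X,X_0)$. In each chosen edge $e$, the zeros must be exactly $c(e)$.

It follows that $\Gamma$ is linear and $\mathcal F$-free, and that $\Gamma$ and $J$ are vertex-disjoint. It also follows that subgraphs of $J$ on at most $m$ vertices have Lagrangian at most $\rho$. Hence $\lambda(J)\le(1+\delta)\rho$. If $y$ is the total weight of $V(\Gamma)$, the ordinary edges contribute at most
$$\binom r3\lambda(\Gamma,\vec x)\lambda(J,\vec x)\le\binom r3\cdot bys\cdot(1+\delta)\rho(1-y)^k\le(1+\delta)\kappa b\binom q2s .$$
Adding the two contributions proves the lemma. ∎

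Let $p_q(\vec x)$ be the probability that $q$ independent samples from $\vec x$ are not all distinct.

**Lemma 2.8** *From $\delta$ and $\mathcal F$ one can compute a $\{q,r\}$-hypergraph $F$ with the following properties.*

*(a) $F$ has no $\Gamma$-map for any $\mathcal F$-free linear 3-graph $\Gamma$.*

*(b) If $F$ is not degenerate, then $p_q(\vec x)<\Phi(\vec x)$ for some probability vector $\vec x$.*

*Proof* Take $N$ from Lemma 2.7 and put $M=r(N+2+r^2N^2)$. Let $\mathcal A$ consist, up to isomorphism, of all $\{2,r\}$-hypergraphs $A$ on at most $M$ vertices such that $A^r$ is connected on $V(A)$ and $A$ has no $\Gamma$-map with $\Gamma$ linear and $\mathcal F$-free. This family is computable, since it suffices to test those $\Gamma$ with $v(\Gamma)\le M$. It contains the complete $\{2,r\}$-hypergraph on $r+1$ vertices.

Let $P$ be the product of all members of $\mathcal A$. Form $F$ by enlarging each 2-edge of $P$ with its own $q-2$ new vertices, as in the expansions of Mubayi (2006). Part (a) follows from Lemma 2.6.

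For (b), use Lemma 2.1 to choose $H$ with $T(H)\subseteq\{q,r\}$, $F\not\to H$ and $\lambda(H)>1$, having as few vertices as possible. Both levels of $H$ are non-empty, and every optimal weighting is positive. Fix an optimal $\vec x$. As in Frankl and Rödl (1984), every pair of vertices lies in an edge. Otherwise $\lambda(H,\cdot)$ would be affine under shifting weight between the two vertices, and one of them could be deleted.

Moreover, $H^r$ is connected on $V(H)$. Suppose instead that no $r$-edge crosses a partition $V_1\cup V_2$ with weights $y_1,y_2>0$. Minimality gives $\lambda(H[V_i])\le1$, and so
$$\lambda(H^r[V_i],\vec x)\le y_i^{r-q}\big(y_i^q-\lambda(H^q[V_i],\vec x)\big).$$
The bracket is the probability that $q$ samples all lie in $V_i$ and do not form an edge. Summing over $i$ gives $\lambda(H^r,\vec x)\le1-\lambda(H^q,\vec x)$, a contradiction.

We show that every set $E$ of at most $N$ edges of $H^r$ has a valid labelling. The members of $\mathcal F$ are connected, so we may assume that $E$ is connected. Let $U$ be its vertex set, and fix $v\in U$.

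Add at most two $r$-edges to $E$, preserving connectivity, so that two of its vertices lie in a common $q$-edge. If some vertex is at distance 2 from $v$ in the shadow of $H^r$, add a path to that vertex. Otherwise $v$ is adjacent to all other vertices, and we join it to two vertices of any $q$-edge. Next, for each pair in $U$ that lies in an $r$-edge of $H$, add one such edge. Let $A$ be the resulting $r$-graph, together with a 2-edge for each pair of its vertices that lies in a $q$-edge of $H$. Then $v(A)\le M$.

If $A\in\mathcal A$, the projection $P\to A$ would extend to a homomorphism $F\to H$. Hence $A$ has a $\Gamma$-map with $\Gamma$ linear and $\mathcal F$-free. Every pair in $U$ lies in an edge of $A$, so no two vertices of $U$ have the same image in $V(\Gamma)$. Replacing these images by the label 0 gives a valid labelling of $E$.

Lemma 2.7 now yields $p_q(\vec x)\le1-\lambda(H^q,\vec x)<\lambda(H^r,\vec x)\le\Phi(\vec x)$. ∎

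*Proof of Theorem 1.3* First let $T=\{q,r\}$. Take a rational $\varepsilon<1/2$ for which Theorem 1.5 holds, and put $\delta=\varepsilon/10$. The constant $C$ will be large in terms of $\varepsilon$ only.

We choose $a_1,\dots,a_t$ so that
$$7/6<\kappa<(1+\delta)\,7/6.\tag{5}$$
By (2), this means $1<\rho/\rho^*<1+\delta$, where
$$\rho^*=\frac72\Big(1+\frac1k\Big)^k\frac{q(q-1)}{r(r-1)}\in\big[r^{-2},\,10C^{-2}\big].$$
Let $\gamma(a)=a^a/(e^aa!)\sim(2\pi a)^{-1/2}$. The numbers $\ln\gamma(a)$ tend to $-\infty$ with increments tending to zero, so they are dense modulo 1. Hence there are a positive integer $a$, bounded in terms of $\delta$, and an integer $j$ with
$$e^{\delta/4}\le\gamma(a)e^{-j}/\rho^*\le e^{\delta/2}.$$
For large $C$ we have $0\le j\le2\ln r$. Partition $k$ into the parts $k-a-j$ and $a$, together with $j$ parts equal to 1. Then
$$\rho=\gamma(a)e^{-j}\,\frac{\gamma(k-a-j)}{\gamma(k)}.$$
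The last factor tends to 1 as $r\to\infty$. This gives (5).

Given a finite presentation of a perfect group $G$, compute $\mathcal F$ by Theorem 1.5 and then $F$ by Lemma 2.8.

Suppose that $G$ has a non-trivial finite quotient. By (5), the 3-graph of Theorem 1.5(a) satisfies the hypothesis of Lemma 2.5. Lemma 2.8(a) then shows that $F$ is not degenerate.

Now suppose that $G$ has no such quotient, so that we may take $b=6/7-\varepsilon$. Assume that $F$ is not degenerate. Take $\vec x$ from Lemma 2.8(b), and put $\mu=\binom q2\sum_vx_v^2$. Since $(1+\delta)\kappa b+\delta\le1-\varepsilon/2$, we have
$$p_q(\vec x)<\min\{40C^{-2},\ (1-\varepsilon/2)\mu\}.\tag{6}$$
Let $Y$ count the equal pairs among $q$ samples from $\vec x$. Then $\mathbb EY=\mu$ and
$$\mathbb EY^2\le\mu+\mu^2+2(q-2)\binom q2\sum_vx_v^3\le\mu(1+3\sqrt\mu+\mu).$$
By the Cauchy–Schwarz inequality,
$$p_q(\vec x)\ge\frac{\mu}{1+3\sqrt\mu+\mu}.\tag{7}$$
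The second bound in (6) now forces $3\sqrt\mu+\mu>\varepsilon/2$. The right side of (7) increases with $\mu$, so $p_q(\vec x)$ is at least a positive constant depending only on $\varepsilon$. For large $C$, this contradicts the first bound in (6).

Thus $F$ is degenerate if and only if $G$ has no non-trivial finite quotient. The theorem of Bridson and Wilton completes the case $T=\{q,r\}$.

For general $T\supseteq\{q,r\}$, form $F'$ by adding to $F$ one disjoint edge of each size in $T\setminus\{q,r\}$. Then $F'\not\to H$ exactly when $F\not\to H$ or one of the new levels of $H$ is empty. Lemma 2.1 gives $\pi(F')\le\pi(F)+|T|-2$, and adding complete levels to $F$-free hypergraphs gives equality. So $F'$ is degenerate if and only if $F$ is. ∎

*Proof of Corollary 1.6* (a) The existence of a homomorphism to a fixed hypergraph is decidable.

(b) Suppose that the assertion fails for $f$. Then $F$ is degenerate if and only if $\pi_n(F)<|T|-1+1/f(v(F))$ for some $n\ge\max T$. By Lemma 2.1, $F$ is non-degenerate if and only if there are $H$ and a rational $\vec x\in S$ with $T(H)\subseteq T$, $F\not\to H$ and $\lambda(H,\vec x)>|T|-1$. Searching for both certificates in parallel would decide degeneracy. ∎

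### 2.3 Proof of Theorem 1.4

Call a linear 3-graph *sparse* if any $j\ge2$ of its edges span at least $j+3$ vertices. Bohman and Warnke (2019) and Glock et al. (2020) proved that, for every fixed $g$, there are linear 3-graphs with $n$ vertices and $(1-o(1))n^2/6$ edges in which every subgraph with at most $g$ edges is sparse.

**Lemma 2.9** *Every sparse linear 3-graph $\Gamma$ has $\beta(\Gamma)\le0.82$.*

*Proof* Suppose that $\beta=\beta(\Gamma)>0.82$. Restrict $\Gamma$ to the support of an optimal $\vec x$ in (1), and let $n$ be its order. Put $s=\sum x_v^2\ge1/n$. Let $D$ be the sum of $x_ux_v$ over ordered pairs adjacent in the shadow, so that $D\le1-s$.

The form $\lambda(\Gamma,\vec z)-\beta(\sum z_v)(\sum z_v^2)$ is non-positive on the non-negative orthant and vanishes at $\vec x$. Its partial derivatives therefore vanish there, and summing them gives
$$3D=\beta(ns+2).$$
Hence $D\ge\beta>0.82$, which forces $n\ge4$. So $\Gamma$ has at most $n-3$ edges. Also $ns+2<3.66(1-s)$. By the Cauchy–Schwarz inequality,
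$$0.82^2<D^2\le6(n-3)s^2<6s(1.66-6.66s)<0.63,$$
a contradiction. ∎

*Proof of Theorem 1.4* Take $q=2$, $r=7$ and $(a_1,a_2)=(3,1)$. Then $\rho=27/64$ and $\kappa=1.2096$.

Suppose that $H_T$ exists, and put $g=v(H_T)^2$. Choose a linear 3-graph $\Gamma$ with $6\kappa|E(\Gamma)|>v(\Gamma)^2$ whose subgraphs with at most $g$ edges are sparse. Since $H_T\to H_T$, the hypergraph $H_T$ is degenerate. By Lemma 2.5, it has a $\Gamma_0$-map for some $\Gamma_0\subseteq\Gamma$ with at most $v(H_T)$ vertices.

Let $\mathcal F$ consist of the connected linear 3-graphs with exactly $g$ edges and the non-sparse connected linear 3-graphs with fewer edges. Then $\Gamma_0$ is $\mathcal F$-free. Every $\mathcal F$-free linear 3-graph has sparse components and is therefore sparse.

Apply Lemma 2.8 with $b=0.82$ and $\delta=0.001$. Here $(1+\delta)\kappa b+\delta<1$ and $p_2(\vec x)=\sum x_v^2$, so the resulting hypergraph $F$ is degenerate. Hence $F\to H_T$, and composition gives a $\Gamma_0$-map of $F$. This contradicts Lemma 2.8(a).

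For the second assertion, take $m$ large. Let $P_m$ be the product of all $\{2,7\}$-hypergraphs on at most $m$ vertices with Lagrangian greater than 1. By Lemma 2.1, every degenerate $\{2,7\}$-hypergraph has a homomorphism to $P_m$. If $P_m$ were degenerate, it would therefore serve as $H_T$. So $\pi(P_m)>1$.

If $P_m\not\to H$, then all subhypergraphs of $H$ on at most $m$ vertices have Lagrangian at most 1. Lemmas 2.1 and 2.2 give $\pi(P_m)\le m^7/(m)_7$, which tends to 1. ∎

## 3 Remarks

Lemmas 2.1 and 2.2 show that $\pi(F)$ can be computed to any prescribed accuracy, so the difficulty in Theorem 1.3 lies in deciding equality. Linear 3-graphs behave differently. By Theorem 1.5, the upper limit of $|E(\Gamma)|/v(\Gamma)^2$ over large $\mathcal F$-free linear 3-graphs cannot even be approximated within some absolute constant.

We do not prove undecidability for $T=\{2,7\}$. The cases $T=\{2,3\}$ and $T=\{1,r\}$ with $r\ge4$ also lie outside our results, as does $T=\{q,r\}$ with $q$ close to $r$. For $T=\{1,r\}$, the lower level supplies no term $\sum x_v^2$, so program (1) does not arise.
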